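# THE WORST-CASE RATE OF WRIGHT'S PROJECTED NEWTON ALGORITHM FOR LINEARLY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright's gradient projection algorithm combines reduced Newton steps with inexact projections, and converges quadratically near a nondegenerate solution. We find its worst-case rate without nondegeneracy, for quadratic programs in $n$ variables whose Hessian eigenvalues lie in $[1/\kappa,1]$. Suppose that the sufficient decrease parameter is below $1/2$, and that the relative projection error and the initial optimality gap are below thresholds set by the algorithm's parameters. Then $O(\kappa^{3/2})$ iterations per digit of accuracy suffice on every polyhedron. An example with seven variables and exact projections shows that the exponent $3/2$ is sharp. Adding one trial steplength to the line search gives the bound $O(n\kappa)$. When $\kappa$ exceeds a constant multiple of $n^5$, this bound is optimal: with exact projections, no choice of steplengths in $(0,1]$ that pass the algorithm's acceptance test improves on it.

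**Key words.** gradient projection, two-metric method, inexact projection, degeneracy, lower complexity bounds

**AMS(MOS) subject classifications.** 65K10, 90C20, 90C60

## 1. Introduction.

Consider the problem

$$\min_x f(x)=\tfrac12x^TQx+c^Tx\qquad\text{s.t.}\qquad A^Tx\le b, \tag{1}$$

where $x\in R^n$, the feasible set $X$ is nonempty, and the symmetric matrix $Q$ satisfies

$$\kappa^{-1}I\preceq Q\preceq I. \tag{2}$$

With this scaling, gradient projection with unit steps reduces the optimality gap by a factor $\xi\le1/8$ in $O(\kappa\log(1/\xi))$ iterations. We abbreviate such a statement to "$O(\kappa)$ iterations per digit."

The two-metric methods of Bertsekas [1], Gafni and Bertsekas [4], and Dunn [3] try to do better. They take a Newton step along the almost active constraints and a gradient step across them. Wright [10] gave a version in which the projections onto $X$ are computed approximately by an interior-point method. He proved that its accumulation points are critical. He also proved R-quadratic convergence at a nondegenerate solution, under linear independence, a second-order condition, and conditions on the inner iterations. That analysis gives no rate at a degenerate solution, and no bound on the number of iterations before the quadratic phase.

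We determine what can be proved in these situations for (1), under the parameter conditions of section 2. The upper bounds below carry an additional explicit factor if the initial gap is large. The lower bounds use exact projections.

- Wright's algorithm needs $O(\kappa^{3/2})$ iterations per digit (Theorem 3.5). The constant does not depend on $n$, $A$, or $b$, and no constraint qualification or centrality condition is needed.
- This bound is attained in $R^7$ (Theorem 4.3). In the worst case, therefore, the Newton scaling makes gradient projection slower by a factor of order $\sqrt\kappa$.
- If the line search also tries the steplength given by the ratio test, then $O(\kappa\min(n,\sqrt\kappa))$ iterations per digit suffice (Theorems 3.5 and 3.6).
- For $n\ge5$ and $\kappa\ge Cn^5$, there is a single problem on which every sequence of steplengths in $(0,1]$ that pass the acceptance test needs $\Omega(n\kappa)$ iterations per digit (Theorem 5.3). This holds even if the steplengths are chosen with full knowledge of the problem.

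The closest earlier rate results that we know are upper bounds. Luo and Tseng [5] used error bounds to prove linear convergence of a class of reduced-gradient projection algorithms on polyhedra. Our upper bounds follow their pattern of combining sufficient decrease with an error bound. For nonconvex problems with bound constraints, Wu and Xie [11] state an $O(\epsilon^{-3})$ bound for Bertsekas's method to reach approximate stationarity, and prove an $O(\epsilon^{-2})$ bound for a rescaled version. Xie and Wright [12] obtain $O(\epsilon^{-3/2})$ for a method that takes its gradient and Newton steps in separate iterations. These papers do not determine the dependence on $\kappa$ of the algorithm in [3, 10], or the limits of its steplength selection.

Our first example is a form of zigzagging, a phenomenon that goes back to Wolfe [9]. Our second uses the inverse of a tridiagonal matrix to expose constraints one at a time, in the spirit of the chain constructions for first-order methods [6].

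Section 2 states the algorithm, section 3 proves the upper bounds, and sections 4 and 5 give the examples. We use the following notation.

- $\|\cdot\|$ is the Euclidean norm, $P_Y$ is Euclidean projection onto $Y$, and $P=P_X$.
- The $a_i$ are the columns of $A$, assumed nonzero. The *slack* of constraint $i$ at $x$ is $(b_i-a_i^Tx)/\|a_i\|$.
- $x^*$ solves (1), and $\Delta_k=f(x^k)-f(x^*)$.
- $r(x)=\|x-P(x-\nabla f(x))\|$, and $r_k=r(x^k)$.
- $e_w$ is the unit coordinate vector of a variable $w$, and $\mathbf 1$ is the vector of ones.

## 2. The Algorithm.

We recall the algorithm of [10], with the tolerance and the reduced Hessian scaling used in its local analysis. The parameters are

$$\epsilon>0,\qquad \hat B\ge1,\qquad 0<\beta<1,\qquad 0<\sigma<\tfrac12,\qquad 0\le\theta\le\tfrac14(1-2\sigma).$$

Let $x=x^k\in X$, with $x\ne x^*$. The activity tolerance is

$$\epsilon_k=\min(\epsilon,\hat c_kr_k),\qquad \hat c_k\in[1,\hat B]. \tag{3}$$

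The almost active set $\mathcal I^k$ consists of the constraints with slack at most $\epsilon_k$. Let $T$ be the subspace orthogonal to their normals, and let the columns of $Z$ be an orthonormal basis of $T$. Define

$$d=P_T(-\nabla f(x)),\qquad d^+=-\nabla f(x)-d,\qquad \tilde d=Z(Z^TQZ)^{-1}Z^Td,$$

with $\tilde d=0$ if $T=\{0\}$. Thus $x+\tilde d$ minimizes $f$ on $x+T$. Put $\lambda^2=d^T\tilde d=\tilde d^TQ\tilde d$. From the definitions and (2),

$$d=P_TQ\tilde d,\qquad \|Q\tilde d\|\le\lambda,\qquad \|\tilde d\|\le\sqrt\kappa\,\lambda. \tag{4}$$

For a trial steplength $\alpha\in(0,1]$, let $p(\alpha)=x+\alpha(\tilde d+d^+)$. The inner iteration returns a point $x(\alpha)\in X$ and a duality gap $\delta^2/2$, so that

$$\|x(\alpha)-p(\alpha)\|^2\le\|P(p(\alpha))-p(\alpha)\|^2+\delta^2. \tag{5}$$

Write

$$s=x(\alpha)-x-\alpha\tilde d,\qquad \rho^2=\lambda^2+\|s\|^2/\alpha^2.$$

We require the accuracy

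$$\delta\le\theta\alpha\rho, \tag{6}$$

and the steplength is *acceptable* if

$$f(x)-f(x(\alpha))\ge\sigma\alpha\rho^2. \tag{7}$$

An iteration has two steps.

**Step 1:** Choose $\hat c_k$, and compute $\mathcal I^k$, $\tilde d$, and $d^+$.

**Step 2:** Examine the trial steplengths in decreasing order. Let $\alpha_k$ be the first acceptable one, and set $x^{k+1}=x(\alpha_k)$.

We write $\tilde d^k$, $s^k$, and $\rho_k$ for the quantities belonging to the accepted step. Two lists of trial steplengths will be considered.

**Rule B** (backtracking, as in [10]). The list is $1,\beta,\beta^2,\dots$.

**Rule R** (backtracking with a ratio test). The list also contains
$$\alpha_R=\max\{\alpha\in[0,1]\mid x+\alpha\tilde d\in X\}.$$

Note that $\alpha_R>0$, since $\tilde d$ is orthogonal to the normal of every active constraint.

The test (7) is the acceptance test (11) of [10]. The two stopping criteria (9) and (10) of [10] involve constants $\eta$ and $C_1$, and multiplying them gives $\delta^2\le\eta C_1\alpha^2\rho^2$. Hence they imply (6) whenever $\eta C_1\le\theta^2$. Exact projections satisfy all of these criteria.

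## 3. Upper Bounds.

We start with two known properties of the residual. The first is an error bound of the type proved by Pang [8].

**LEMMA 3.1.** *For $x\in X$, we have $\|x-x^*\|\le\kappa r(x)$ and $r(x)^2\le2(f(x)-f(x^*))$. Consequently,*

$$\epsilon_k\ge\omega r_k\ \text{ for all }k,\qquad\text{where}\quad\omega=\min\big(1,\epsilon/\sqrt{2\Delta_0}\big).$$

*Proof.* The map $x\mapsto\hat x=P(x-\nabla f(x))$ fixes $x^*$ and has Lipschitz constant $1-1/\kappa$. So $\|x-x^*\|\le r(x)+(1-1/\kappa)\|x-x^*\|$, which is the first claim. Next, $\nabla f(x)^T(x-\hat x)\ge r(x)^2$, and so $f(x)-f(\hat x)\ge r(x)^2/2$. The last claim follows from (3), since $\Delta_k\le\Delta_0$. ∎

In particular, $\omega=1$ if $\Delta_0\le\epsilon^2/2$. The next result is all that we need to know about the projection error.

**LEMMA 3.2.** *For every $y\in X$,*

$$(d^+-s/\alpha)^T(y-x(\alpha))\le\theta\rho\|y-x(\alpha)\|+\tfrac12\theta^2\alpha\rho^2.$$

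*Proof.* Let $p=p(\alpha)$. By the projection inequality and (5),

$$\|y-p\|^2\ge\|P(p)-p\|^2+\|y-P(p)\|^2\ge\|x(\alpha)-p\|^2-\delta^2+\|y-P(p)\|^2.$$

Taking $y=x(\alpha)$ gives $\|x(\alpha)-P(p)\|\le\delta$, which is Lemma 4.1 of [10]. Hence, for general $y\in X$,
$$\|y-P(p)\|^2\ge\|y-x(\alpha)\|^2-2\delta\|y-x(\alpha)\|.$$
Substituting this bound, and expanding $\|y-p\|^2$ about $x(\alpha)$, we obtain

$$(p-x(\alpha))^T(y-x(\alpha))\le\delta\|y-x(\alpha)\|+\delta^2/2.$$

Now use $p-x(\alpha)=\alpha d^+-s$ and (6). ∎

A short step can be rejected only when its Newton component leaves $X$.

**LEMMA 3.3.** *If $\alpha\le1/2$ and $x+\alpha\tilde d\in X$, then $\alpha$ is acceptable.*

*Proof.* Splitting $Q\tilde d$ into its components in $T$ and $T^\perp$, we find from (4) that

$$\|d-\alpha Q\tilde d\|\le\max(1-\alpha,\alpha)\,\lambda\qquad(0<\alpha\le1). \tag{8}$$

Lemma 3.2 with $y=x+\alpha\tilde d$, together with $\|s\|\le\alpha\rho$, gives $(d^+)^Ts\ge\|s\|^2/\alpha-2\theta\alpha\rho^2$. Therefore

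$$\begin{aligned}
f(x)-f(x(\alpha))&=\alpha(1-\tfrac\alpha2)\lambda^2+(d^+)^Ts+(d-\alpha Q\tilde d)^Ts-\tfrac12s^TQs\\
&\ge(1-\tfrac\alpha2)\alpha\rho^2-(1-\alpha)\lambda\|s\|-2\theta\alpha\rho^2.
\end{aligned}$$

Since $\lambda\|s\|\le\alpha\rho^2/2$, the right side is at least $(\frac12-2\theta)\alpha\rho^2\ge\sigma\alpha\rho^2$. ∎

It follows that Step 2 terminates. We next bound the gap that remains after a step.

**LEMMA 3.4.** *At every iteration,*

$$\Delta_{k+1}\le2\rho_k\|x^{k+1}-x^*\|+\alpha_k\rho_k^2. \tag{9}$$

*If $\alpha_k\ge\beta/2$, then also*

$$\Delta_{k+1}\le(5\kappa/\beta)\,\alpha_k\rho_k^2. \tag{10}$$

*Proof.* Drop the index $k$ from the step quantities, and put $R=\|x^{k+1}-x^*\|$. We have

$$\nabla f(x^{k+1})=-(d^+-s/\alpha)-(d-\alpha Q\tilde d)-(\alpha^{-1}I-Q)s.$$

By (8) and (2), the last two terms have total norm at most $\lambda+\|s\|/\alpha\le\sqrt2\rho$. Strong convexity and Lemma 3.2 with $y=x^*$ now give

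$$\Delta_{k+1}\le\nabla f(x^{k+1})^T(x^{k+1}-x^*)-\frac{R^2}{2\kappa}\le2\rho R-\frac{R^2}{2\kappa}+\alpha\rho^2.$$

This proves (9). Maximizing over $R$ gives $\Delta_{k+1}\le2\kappa\rho^2+\alpha\rho^2$, and (10) follows. ∎

**THEOREM 3.5.** *Under Rule B or Rule R, every iteration satisfies*

$$\Delta_{k+1}\le\Big(1+\frac{\sigma\beta\omega}{7\kappa^{3/2}}\Big)^{-1}\Delta_k.$$

*Proof.* By (7), it suffices to show that $\Delta_{k+1}\le7\kappa^{3/2}\alpha_k\rho_k^2/(\beta\omega)$. If $\alpha_k\ge\beta/2$, this follows from (10).

Otherwise, some trial steplength $\alpha'\le\alpha_k/\beta<1/2$ was rejected. By Lemma 3.3, $x^k+\alpha'\tilde d^k$ violates a constraint. That constraint is not in $\mathcal I^k$, because $\tilde d^k\in T$, so its slack at $x^k$ exceeds $\epsilon_k$. Hence, by (4),

$$\omega r_k\le\epsilon_k<\alpha'\|\tilde d^k\|\le\sqrt\kappa\,\alpha_k\rho_k/\beta.$$

Also by (4), every step satisfies

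$$\|x^{k+1}-x^k\|\le(\sqrt\kappa+1)\alpha_k\rho_k. \tag{11}$$

Lemma 3.1 now yields $\|x^{k+1}-x^*\|\le3\kappa^{3/2}\alpha_k\rho_k/(\beta\omega)$, and (9) completes the proof. ∎

Under Rule R, the Newton component of a short step always reaches a new constraint. As in active set methods [7], this cannot happen $n+1$ times in succession unless a constraint is released. We show that a release forces a large decrease in $f$.

**THEOREM 3.6.** *Under Rule R, any $n+1$ consecutive iterations satisfy*

$$\Delta_{l+n+1}\le\Big(1+\frac{\sigma\beta\omega}{7\kappa}\Big)^{-1}\Delta_l.$$

*Proof.* Let $j$ and $k$ range over $l,\dots,l+n$, and put

$$S=\sum_k\alpha_k\rho_k,\qquad D=\sum_k\alpha_k\rho_k^2.$$

By (7), it suffices to show that $\Delta_{l+n+1}\le7\kappa D/(\beta\omega)$. If some $\alpha_k\ge\beta/2$, this follows from (10). So assume that all $\alpha_k<\beta/2$.

At each of these iterations $\alpha_R\le1/2$, since otherwise the list would contain an acceptable power of $\beta$ in $(\beta/2,1/2]$. Thus $\alpha_R$ is acceptable, and $\alpha_k\ge\alpha_R$. There is therefore an index $i_k$ with

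$$a_{i_k}^T\tilde d^k>0,\qquad a_{i_k}^T(x^k+\alpha_k\tilde d^k)\ge b_{i_k}.$$

The slack of constraint $i_k$ at $x^{k+1}$ is at most $\|s^k\|$.

Suppose that $i_j\in\mathcal I^k$ whenever $j<k$. Then the matrix $(a_{i_j}^T\tilde d^k)_{j,k}$ is triangular with positive diagonal. This is impossible, since it has order $n+1$ and rank at most $n$.

So there are $j<k$ with $i_j\notin\mathcal I^k$. For this $j$, take the least such $k$. The Newton components of the steps strictly between $j$ and $k$ leave the slack of $i_j$ unchanged. Hence

$$\omega r_k\le\epsilon_k<\|s^j\|+\dots+\|s^{k-1}\|\le S.$$

By Lemma 3.1 and (11), all of $x^l,\dots,x^{l+n+1}$ lie within $3\kappa S/\omega$ of $x^*$. Finally, choose an index $k'$ in the range for which $\rho_{k'}$ is least. Then $\rho_{k'}S\le D$, and (9) gives

$$\Delta_{l+n+1}\le\Delta_{k'+1}\le6\kappa D/\omega+D\le7\kappa D/(\beta\omega).\qquad∎$$

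## 4. A Lower Bound for Backtracking.

In this section and the next, projections are exact, $X$ is a cone, $c=0$, and $x^*=0$. We scale the starting point so that $2\hat B^2\Delta_0\le\epsilon^2$. By Lemma 3.1, we then have $\epsilon_k=\hat c_kr_k$ for all $k$. With this tolerance the iteration commutes with positive scaling, so a step may be analyzed at any convenient scale.

The first example works as follows. Two variables $y_1,y_2$ lie on opposite sides of the activity tolerance and exchange places at each iteration. Every exchange reverses a long component of the Newton direction, which keeps the steplength of order $\kappa^{-1/2}$. Meanwhile a variable $w$, along which only gradient steps are taken, lies at a distance of order $\kappa r_k$ from its optimal value.

Fix $\hat c\in[1,\hat B]$, and let $\hat c_k\equiv\hat c$. Choose constants $G>0$ and $M$ with

$$\beta\Big(\frac{2\hat c}G+\frac1{28}\Big)<\frac1{28},\qquad M=4\hat c+\frac G{28}. \tag{12}$$

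For small $h>0$, put

$$\bar\alpha=Gh,\qquad q=1-\bar\alpha h^2=1-Gh^3.$$

Order symbols in this section refer to $h\to0$, with $\beta$ and $\hat c$ fixed.

The variables are $x=(w,z,u,y_1,y_2,v_1,v_2)$, and $X$ is defined by the six linearly independent constraints

$$-h^2w\le z\le h^2w,\qquad y_1,\,y_2,\,v_1,\,v_2\ge0.$$

We call the first two the *wedge constraints*. For parameters $Y$ and $\nu$ to be chosen, define the linear forms

$$\ell=u-w-y_1-y_2,\qquad \eta_i=y_i-Yh^2w\quad(i=1,2),$$
$$\zeta=v_1+v_2-Mh^2w,\qquad t=h(v_1-v_2)+y_1-y_2,$$

and the objective

$$f=\frac\nu2(w^2+z^2)+\frac1{24}\big(\ell^2+\eta_1^2+\eta_2^2+\zeta^2+t^2\big). \tag{13}$$

The quantities $(w,z,\ell,\eta_1,\eta_2,\zeta,t)$ form a coordinate system. Gradients and projections always refer to the original variables. Both $f$ and $X$ are invariant under the permutation $\Pi$ that exchanges $y_1$ with $y_2$ and $v_1$ with $v_2$. This permutation exchanges $\eta_1$ with $\eta_2$ and changes the sign of $t$.

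Define a point $\bar x$ by $w=h^{-2}$, $z=0$, and the following linear system in $\ell,\eta_1,\eta_2,\zeta,t$ and an auxiliary unknown $\psi$:

$$\begin{aligned}
12\psi&=\ell-\eta_1-t, & (1-h^2)\ell&=1-\psi,\\
(1-h^2)\zeta&=Mh^2, & (1-\bar\alpha+q)t&=-\bar\alpha\psi,\\
q\eta_1&=(1-\bar\alpha)\eta_2+\bar\alpha Yh^2,\qquad & \eta_2&=\psi+h^2(2Y+\eta_1+\eta_2).
\end{aligned} \tag{14}$$

The first equation says that $\psi=-\partial f/\partial y_1$ at $\bar x$.

**LEMMA 4.1.** *For all small $h$, there are $Y\in(0,2\hat c)$ and $\nu\in[h^2,2h^2]$ for which (14) has a unique solution and the following hold.*

*a) $\bar x\in X$, and $\partial f/\partial w=1$ at $\bar x$.*

*b) With tolerance $\hat c\,r(\bar x)$, the almost active constraints at $\bar x$ are the wedge constraints and $y_1\ge0$.*

*c) $c_0h^2I\preceq Q\preceq I$, where $c_0>0$ does not depend on $h$.*

*Proof.* At $h=0$, the system (14) is nonsingular. So for small $h$ its solution is unique and continuous in $Y\in[0,2\hat c]$. Solving the system at $h=0$, we find that, uniformly in $Y$,

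$$\psi,\ \eta_1,\ \eta_2=\tfrac1{14}+o(1),\qquad \ell=\tfrac{13}{14}+o(1).$$

The equations for $\zeta$, $t$, and $q\eta_1$ then give

$$\zeta=O(h^2),\qquad t=-\bar\alpha\big(\tfrac1{28}+o(1)\big),\qquad y_2-y_1=\eta_2-\eta_1=\bar\alpha\big(\tfrac1{14}+o(1)\big).$$

Since $v_1+v_2=M+\zeta$ and $v_1-v_2=(t+y_2-y_1)/h$, it follows that

$$v_1=2\hat c+G/28+o(1),\qquad v_2=2\hat c+o(1). \tag{15}$$

For each $Y$, set

$$\nu=h^2\Big[1+\tfrac1{12}\big(\ell+h^2Y(\eta_1+\eta_2)+h^2M\zeta\big)\Big].$$

Then $\nu\in[h^2,2h^2]$, and $\partial f/\partial w=1$ at $\bar x$. Thus

$$\nabla f(\bar x)=\big(1,\,0,\,\tfrac{13}{168},\,-\tfrac1{14},\,-\tfrac1{14},\,0,\,0\big)+o(1),$$

where the first two entries are exact. In particular, $1<\|\nabla f(\bar x)\|<1.1$.

The continuous function $Y+\frac12(\eta_1+\eta_2)-\hat c\|\nabla f(\bar x)\|$ is negative at $Y=0$ and positive at $Y=2\hat c$. Choose $Y$ to be a zero of it. Then

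$$0<y_1<\tfrac12(y_1+y_2)=\hat c\|\nabla f(\bar x)\|<y_2.$$

With (15), this proves (a). The point $\bar x-\nabla f(\bar x)$ is also feasible, so $r(\bar x)=\|\nabla f(\bar x)\|$. The wedge constraints have slack less than $1$, while $v_1,v_2>1.1\hat c$. This proves (b).

The Hessian of the second term in (13) has trace $10/12+o(1)$, so $Q\preceq I$. At any point with $f\le1$, we have $|w|,|z|=O(1/h)$, and all five forms are $O(1)$. It follows in turn that $y_1$, $y_2$, and $v_1+v_2$ are $O(1)$, and that $u$ and $v_1-v_2$ are $O(1/h)$. So $f(x)\le1$ implies $\|x\|=O(1/h)$, which proves (c). ∎

**LEMMA 4.2.** *If $h$ is small and $\bar\alpha$ is a power of $\beta$, then one iteration of Rule B with tolerance $\hat c\,r(\bar x)$ takes $\bar x$ to $q\Pi\bar x$. Every rejected trial step increases $f$.*

*Proof.* By Lemma 4.1(b), $T$ is the coordinate subspace of $u,y_2,v_1,v_2$, and

$$d^+=-e_w+\psi e_{y_1}.$$

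The full Newton step leaves $w,z,\eta_1$ unchanged and sets $\ell,\eta_2,\zeta,t$ to zero. Passing from $\bar x$ to $p(\alpha)$ therefore keeps $z=0$ and has the following effect:

$$\begin{aligned}
w&\mapsto(1-\alpha h^2)w, & \ell&\mapsto(1-\alpha)\ell+\alpha(1-\psi),\\
\eta_1&\mapsto\eta_1+\alpha(\psi+Yh^2),\qquad & \eta_2&\mapsto(1-\alpha)\eta_2+\alpha Yh^2,\\
\zeta&\mapsto(1-\alpha)\zeta+\alpha Mh^2, & t&\mapsto(1-\alpha)t+\alpha\psi.
\end{aligned}$$

At $\alpha=\bar\alpha$, (14) shows that the new values are $qw$, $q\ell$, $q\eta_2$, $q\eta_1$, $q\zeta$, and $-qt$, respectively. (For the third value, eliminate $\psi$ by the last equation in (14), and then use the equation for $q\eta_1$.) Hence $p(\bar\alpha)=q\Pi\bar x\in X$.

The point $\bar x+\bar\alpha\tilde d$ agrees with $\bar x$ in $w,z,y_1$ and with $p(\bar\alpha)$ in the other variables, so it is feasible too. By Lemma 3.3, $\bar\alpha$ is acceptable.

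Now let $\bar\alpha/\beta\le\alpha\le1$. The $y_2$ component of $\tilde d$ is $-\eta_2$. Its $v$ components have sum $-\zeta$ and difference $-(t+\eta_2)/h$. So $p(\alpha)$ satisfies all constraints other than $v_1\ge0$. Denote its $v_1$ component by $-E$. By (15), (12), and $\alpha/h\ge G/\beta$,

$$E=\frac\alpha h\Big(\frac1{28}+o(1)\Big)-\Big(2\hat c+\frac G{28}+o(1)\Big)\ge c_1\frac\alpha h\ge c_1G$$

for a constant $c_1>0$. As $X$ is a product set, $x(\alpha)=p(\alpha)+Ee_{v_1}$.

We have $\lambda^2=(\ell^2+\eta_2^2+\zeta^2+t^2)/12=O(1)$ and $\alpha\le hE/c_1$. So by convexity,

$$f(p(\alpha))\ge f(\bar x)-\alpha(\lambda^2+\|d^+\|^2)\ge f(\bar x)-O(hE).$$

Moreover, $\partial f/\partial v_1=(\zeta+ht)/12=O(h)$ at $p(\alpha)$, and $\partial^2f/\partial v_1^2\ge1/12$. Therefore

$$f(x(\alpha))-f(\bar x)\ge E\big(E/24-O(h)\big)>0$$

for small $h$, uniformly in $\alpha$. ∎

**THEOREM 4.3.** *Fix the parameters of section 2 and a constant $\hat c\in[1,\hat B]$. There is a constant $C$ such that, for every sufficiently large $\kappa$, there are a problem (1), (2) in $R^7$ with linearly independent constraints and a point $x^0\ne x^*$ with the following property. Under Rule B, with exact projections and $\hat c_k\equiv\hat c$,*

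$$\|x^k-x^*\|=q^k\|x^0-x^*\|\quad\text{and}\quad\Delta_k=q^{2k}\Delta_0\quad\text{for all }k,\qquad\text{where } q\ge1-C\kappa^{-3/2}.$$

*Proof.* Let $h$ be the smallest number of the form $\beta^j/G$ for which $c_0h^2\ge1/\kappa$. Then $h=O(\kappa^{-1/2})$, and (2) holds by Lemma 4.1(c). Let $x^0$ be a small positive multiple of $\bar x$. The iteration commutes with $\Pi$ and with scaling, so Lemma 4.2 gives $x^k=q^k\Pi^kx^0$, with $q=1-Gh^3$. ∎

Three variations of the example are worth noting.

First, the solution above is degenerate, but any finite part of the trajectory also occurs on a nondegenerate problem. Replace the wedge by $|z|\le h^2(w-w_0)$, with $w_0>0$. At the new solution, $w=w_0$, $z=0$, and the five forms vanish. Only the wedge constraints are active there, and both have positive multipliers. The iterations are unchanged as long as $(1-h^2)w\ge w_0$, and $w_0$ can be arbitrarily small. So nondegeneracy does not improve the exponent in any bound that is uniform over problems.

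Second, the nearly opposite normals of the wedge serve only to keep the dimension fixed. Replace $(w,z)$ by a vector $z'\in R^N$ with $z'\ge0$ and $N\ge h^{-4}$. Put $w=\mathbf 1^Tz'/\sqrt N$, replace $w^2+z^2$ by $\|z'\|^2$, and start with $z'$ parallel to $\mathbf 1$. Each component of $z'$ is at most $1$ at $\bar x$, so all of the new bounds are almost active, and the iteration is the same. The exponent $3/2$ is thus attained with sign constraints alone, in dimension $O(\kappa^2)$.

Third, every activity comparison and acceptance test along the trajectory is decided by a strict inequality. By continuity, any finite part of the slow behavior persists for nearby starting points and sufficiently accurate inexact projections.

## 5. A Lower Bound for All Acceptable Steplengths.

We now show that the factor $n$ in Theorem 3.6 cannot be removed by a better choice of steplengths. The example has $K=n-3$ constraints that must all be almost active before a long step is acceptable. The Newton direction drives only one of them toward its boundary at a time, while the gradient component steadily releases the others.

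Let $n\ge5$, and define

$$\mu=12/\kappa,\qquad S=3/\sigma,\qquad Y=5\hat B,\qquad U=KY+3S,\qquad V=KU.$$

Constants in order symbols now depend only on $\sigma$ and $\hat B$. We assume throughout that $\mu K^5$ is below a sufficiently small constant of this kind.

The variables are $w,z,u\in R$ and $v\in R^K$. Put

$$g=\mu w,\qquad \ell=u-w,\qquad y=v+\ell\mathbf 1,\qquad \bar y=Y\mathbf 1-Ve_K,$$

where $e_K$ is the last coordinate vector of $R^K$. The constraints are

$$-g/2\le z\le g/2,\qquad y\ge0.$$

They are linearly independent, and we again call the first two the wedge constraints. With $H_{ij}=\min(i,j)$, the objective is

$$f=\frac\mu2\Big[w^2+z^2+K\ell^2+(y-g\bar y)^TH(y-g\bar y)\Big]. \tag{16}$$

We first check (2). For any $a\in R^K$, we have $a^THa=\sum_j(\sum_{i\ge j}a_i)^2\ge\|a\|^2/4$. Since $\mu\|\bar y\|\le1$,

$$\|x\|^2=w^2+z^2+(w+\ell)^2+\|y-\ell\mathbf 1\|^2\le6w^2+z^2+5K\ell^2+3\|y-g\bar y\|^2\le24f/\mu.$$

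Thus $Q\succeq\kappa^{-1}I$. Also $\|H\|\le K^2$, so $\|Q\|=O(\mu K^3)\le1$.

The matrix $H$ is chosen for the following property.

**LEMMA 5.1.** *Let $F\subset\{1,\dots,K\}$ be nonempty, let $H_F$ consist of the rows of $H$ indexed by $F$, and put $W=H_{FF}^{-1}H_F$. Then all entries of $W$ lie in $[0,1]$. Column $K$ of $W$ is the coordinate vector with index $\max F$.*

*Proof.* Consider piecewise linear interpolation at the nodes $\{0\}\cup F$, continued as a constant beyond $\max F$. For each $l\in F$, this reproduces the function $i\mapsto\min(l,i)$, which vanishes at $0$. So the interpolation weights of the nodes in $F$ at the point $i$ solve the system that defines column $i$ of $W$. These weights have the stated properties. ∎

The iterates will remain in the region

$$\mathcal R=\{x\mid w>0,\ \ z=0,\ \ |\ell|\le3Sg,\ \ 0\le y\le Ug\mathbf 1\}.$$

At a given iteration, let $F$ be the set of $i$ for which $y_i\ge0$ is *not* almost active. If $F$ is nonempty, we call $\max F$ the *leader*.

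**LEMMA 5.2.** *Let $x\in\mathcal R$, let the tolerance lie in $[r(x),\hat Br(x)]$, and let $\alpha\in(0,1]$ be acceptable. Denote values at $x'=P(p(\alpha))$ by primes. Then:*

*a) $x'\in\mathcal R$, and $(1-\mu S\alpha)w\le w'\le w$.*

*b) If $i$ is not the leader, then $y_i'/g'\ge\min(y_i/g,\,Y)+\alpha/2$.*

*c) If $y_i/g\ge Y$ for some $i$, then $\alpha\le1/K$.*

*Proof.* Scale so that $g=1$. On $\mathcal R$ we then have $\sum_i|y_i-\bar y_i|=O(K^2)$. Hence each entry of $H(y-\bar y)$ is $O(K^3)$, and

$$\|\nabla f(x)-e_w\|=O(\mu K^4),\qquad K\ell^2+(y-\bar y)^TH(y-\bar y)=O(K^5). \tag{17}$$

Since $x-e_w\in X$ and $P$ is nonexpansive, it follows that $1/2\le r(x)\le2$. Both wedge constraints are therefore almost active. The constraint $y_i\ge0$ has inward normal

$$n_i=e_{v_i}+e_u-e_w,$$

of length $\sqrt3$. Consequently,

$$y_i\le2\sqrt3\,\hat B<Y\qquad\text{for } i\notin F. \tag{18}$$

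We first find the search direction. On $x+T$, the quantities $w$, $z$, and $y_i$ for $i\notin F$ are fixed, while $\ell$ and $y_j$ for $j\in F$ vary freely. So $\ell=0$ at $x+\tilde d$. Let $\hat y$ be the value of $y$ at that point. Then $\hat y_i=y_i$ for $i\notin F$. For $j\in F$, the equations $H_F(\hat y-\bar y)=0$ give

$$\hat y_j=Y+\sum_{i\notin F}W_{ji}(Y-y_i)-VW_{jK}.$$

By Lemma 5.1 and (18),

$$\begin{aligned}
\min(y_i,Y)\le\hat y_i&\le KY&&\text{if $i$ is not the leader},\\
\hat y_i&\le KY-V&&\text{if $i$ is the leader}.
\end{aligned} \tag{19}$$

From (17), $\lambda^2=2(f(x)-f(x+\tilde d))=O(\mu K^5)\le1$. Since $e_w\perp T$, we also have $\|d^++e_w\|=O(\mu K^4)$. Thus the displacement $\alpha d^+$ decreases $w$ and increases every $y_i$ by at least $\alpha/2$.

Next we consider the projection. By (7) and convexity,

$$\sigma\|s\|^2/\alpha\le f(x)-f(x')\le\alpha\lambda^2+\|\nabla f(x)\|\,\|s\|\le\alpha+2\|s\|.$$

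This implies $\|s\|\le S\alpha$, and so $w'\ge w-S\alpha=(1-\mu S\alpha)w>0$.

The point $p(\alpha)$ has $z=0$, and $X$ is symmetric in $z$, so $z'=0$. The wedge constraints are thus inactive at $x'$, and $x'-p(\alpha)$ is a nonnegative combination of the $n_i$. These vectors have positive mutual inner products and negative $w$ components. Hence the projection does not decrease any $y_i$ and does not increase $w$.

Collecting these facts, and using $\|s\|\le S\alpha$ again, we obtain

$$1-\mu S\alpha\le g'\le1,\qquad |\ell'-(1-\alpha)\ell|\le2S\alpha, \tag{20}$$

$$\alpha/2\le y_i'-\big[(1-\alpha)y_i+\alpha\hat y_i\big]\le2S\alpha. \tag{21}$$

Since $3S\le U$ and $\mu U\le1$, (19)–(21) give

$$|\ell'|\le3S-S\alpha\le3Sg',\qquad y_i'\le U-S\alpha\le Ug'.$$

This proves (a). Part (b) follows from the lower bounds in (19) and (21), together with $g'\le1$.

Under the hypothesis of (c), $F$ is nonempty by (18). For the leader $j$, (19) and (21) give $0\le y_j'\le U-\alpha V$. Hence $\alpha\le U/V=1/K$. ∎

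**THEOREM 5.3.** *There is a constant $C$, depending only on $\sigma$ and $\hat B$, with the following property. For $n\ge5$ and $\kappa\ge Cn^5$, there are a problem (1), (2) in $R^n$ with linearly independent constraints and a point $x^0\ne x^*$ such that, with exact projections,*

$$\Delta_k\ge\frac14\exp\Big(-\frac{Ck}{n\kappa}\Big)\Delta_0\qquad\text{for all }k.$$

*This holds for every choice of the factors $\hat c_k\in[1,\hat B]$ and of steplengths $\alpha_k\in(0,1]$ satisfying (7).*

*Proof.* Use (16), and start with $z=\ell=0$, $y=0$, and $w>0$ small. By Lemma 5.2(a), all iterates lie in $\mathcal R$.

In any block of $K-1$ consecutive iterations, some index $i\in\{1,\dots,K\}$ is never the leader. By Lemma 5.2(b), once the steplengths in the block add up to at least $2Y$, we have $y_i/g\ge Y$ for the rest of the block. By Lemma 5.2(c), each later steplength in the block is at most $1/K$. The sum of all steplengths in the block is therefore at most $2Y+2$.

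By Lemma 5.2(a), the block multiplies $w$ by a factor of at least

$$1-\mu S(2Y+2)=1-C'/\kappa,\qquad C'=24S(Y+1).$$

By (17), $\mu w^2/2\le f\le\mu w^2$ on $\mathcal R$. Hence

$$\Delta_k\ge\tfrac12(1-C'/\kappa)^{2\lceil k/(K-1)\rceil}\Delta_0.$$

Since $\lceil k/(K-1)\rceil\le1+5k/n$, the result follows when $C$ is large enough. ∎

The problem (16) can be enlarged by appending unconstrained variables that have unit curvature and start at their optimal values. This leaves the iteration unchanged and makes the condition number of $Q$ of order $\kappa$. It also gives the lower bound $\Omega(\kappa\min(n,\kappa^{1/5}))$ per digit for all $n\ge5$ and large $\kappa$. In particular, no rule that chooses acceptable steplengths in $(0,1]$ recovers the dimension-free $O(\kappa)$ bound of unscaled gradient projection.

Theorem 5.3 does not cover steps that violate (7) or exceed $1$. Nor does it settle the best possible rule when $n$ is much larger than $\kappa^{1/5}$. In that range, our results place the optimal number of iterations per digit between the orders $\kappa^{6/5}$ and $\kappa\min(n,\sqrt\kappa)$.
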